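# Limit Theory for the Full Empirical Expected Signature of a Single Path with Sharp Thresholds for Drift Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much can be learned about the drift of a stationary diffusion with additive noise from the average of its signatures over $K$ consecutive blocks of length $\Delta\to0$. When $K\Delta\to\infty$ and $\Delta\log K\to0$, we prove that the untruncated average is close in total variation to an average over independent blocks conditioned on their total displacement. The information about the drift is then graded by an explicit family of invariants. If two drifts first differ in an invariant of weight $m$, they can be separated consistently if and only if $K\Delta^m\to\infty$, and we compute the limiting error at the threshold. The invariants determine an analytic drift up to translation, and the first differing weight can be arbitrarily large. Nonparametric calibration is therefore possible exactly when $K$ grows faster than every power of $1/\Delta$. For Ornstein–Uhlenbeck processes in any dimension, the optimal rate is $(K\Delta^2)^{-1/2}$, compared with $(K\Delta)^{-1/2}$ for maximum likelihood. A level-two estimator attains the optimal constant among all estimators based on the untruncated average. In contrast, a non-constant analytic diffusion matrix allows all increments of the path to be recovered from that average.

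# Chapter 1. Introduction

## 1.1 Mathematical Context and Motivation

A stochastic model can be fitted to one long trajectory by cutting the trajectory into blocks, averaging their signatures, and matching the average to its model value. Schenck [13] proved a mean-square bound for this average as the blocks shrink, and compared the resulting calibration numerically with maximum likelihood estimation (MLE).

Concentration of the average does not decide whether calibration can succeed. A short block is almost Brownian, its signature ignores its starting point, and averaging discards the order of the blocks. We determine what information remains.

## 1.2 Mathematical Foundations

Words $w$ are formed from the letters $0,1,\dots,d$, where $0$ stands for time. The *weight* $\|w\|$ is the length $|w|$ plus the number of zeros. For a continuous semimartingale $y$ on $[0,1]$, put $y^0(t)=t$. Write $S_w(y)$ and $I_w(y)$ for its iterated Stratonovich and Itô integrals. If $y$ has Brownian quadratic variation, the two families with $|w|\le M$ have the same linear span.

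Let $X$ be the stationary solution in $\mathbb R^d$ of
$$dX_t=b(X_t)\,dt+dW_t .$$
A known, constant, invertible volatility reduces to this case by a linear change of variables. Put $\varepsilon=\sqrt\Delta$ and $L=K\Delta$, and define the rescaled blocks
$$Y_k(t)=\varepsilon^{-1}\big(X_{(k-1+t)\Delta}-X_{(k-1)\Delta}\big),\qquad 0\le t\le1,\quad 1\le k\le K .$$
The *empirical expected signature* at level $M\le\infty$ is
$$\widehat S^{(M)}=\Big(\frac1K\sum_{k=1}^K\varepsilon^{\|w\|}S_w(Y_k)\Big)_{|w|\le M}.$$
Its *spatial* part consists of the words without zeros. Level one records the total displacement $Z=X_L-X_0$. All limits are taken along sequences with $\Delta\to0$ and $L\to\infty$.

## 1.3 Research Gap and Objectives

Existing results measure how well $\widehat S^{(M)}$ estimates the expected signature at a fixed finite $M$. They do not bound the performance of all calibration procedures built on it. Such a bound requires control of the law of $\widehat S^{(\infty)}$ in total variation, while the number of blocks per mixing time diverges. Our objective is to obtain this control and derive matching upper and lower bounds from it.

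## 1.4 Research Contributions

First, we prove a convergence theorem for all signature levels at once (Theorem 3.7). After averaging, the only asymptotic effect of the dependence between blocks is to keep $Z$ bounded in probability.

Second, we identify the remaining information. The drift enters through invariants $c_w(b)$, and an invariant of weight $m$ becomes visible at $K\asymp\Delta^{-m}$ (Theorem 4.5). The invariants are complete for analytic drifts (Theorem 4.7).

Third, we obtain the following necessary and sufficient conditions for consistency of procedures based on $\widehat S^{(\infty)}$.

| Task | Condition | Result |
|---|---|---|
| Calibrate an Ornstein–Uhlenbeck (OU) process | $K\Delta^2\to\infty$ | Theorem 5.3 |
| Separate drifts that first differ at weight $m$ | $K\Delta^m\to\infty$ | Theorem 4.5 |
| Estimate an unknown analytic drift | $K\Delta^m\to\infty$ for every $m$ | Theorem 5.1 |

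Likelihood methods on the ordered path need only $K\Delta\to\infty$. The block scheme of [13, Theorem 3.8] has $K\Delta^2\to0$, so no truncation level permits consistent drift calibration under that scheme (Corollary 4.6).

## 1.5 Organisation

Chapter 2 discusses earlier work. Chapter 3 proves the convergence theorem. Chapter 4 develops the invariants and their thresholds, and Chapter 5 applies them to calibration. Chapter 6 records the limitations.

# Chapter 2. Literature Review and Theoretical Foundations

## 2.1 Expected Signatures in Statistical Inference

Chevyrev and Lyons [4] give conditions under which the expected signature determines the law of the signature. For blocks of fixed length from one path, Lucchese, Pakkanen and Veraart [11] prove consistency and a central limit theorem. Schenck [14] gives finite-sample bounds, including exact orders for fractional OU processes. Huber [8] obtains minimax rates for estimating the truncated expected signature over Gaussian classes. The shrinking-block scheme and the calibration question studied here come from [13]. Our proofs use no result from these papers.

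## 2.2 Inference from Unordered Data

For an ergodic diffusion observed in order, Dalalyan and Reiß [5] establish local equivalence with a Gaussian experiment. The closest result to Theorem 3.7 that we know is due to Han and Niles-Weed [7]. They bound the $\chi^2$ divergence between a shuffled sample of independent, non-identical variables and an i.i.d. sample. Our blocks are dependent and their displacements telescope, so their shuffled law is asymptotically *singular* to the i.i.d. law. A different reference law and a different argument are needed.

The principle that the first unmatched moment fixes the sample complexity is familiar from multi-reference alignment [2], where the observations are independent. Theorem 4.5 establishes an analogue for one diffusion path.

## 2.3 Techniques and Positioning

The sequential weighted sampling in Lemma 3.6 is of Plackett–Luce type [12]. Comparing a law on permutations with such a scheme in relative entropy is a device from the study of permanents [1]. Here the weights depend on the path built so far, and a diverging entropy cost cancels exactly against a local limit factor.

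Lemma 3.2 is a stochastic Taylor expansion [9]. Linear independence of time-augmented signature coordinates is studied in [3]. Le Jan and Qian [10] show that the full spatial signature determines a Brownian path when $d\ge2$. Lemma 4.2 is a finite-level statement in that spirit.

# Chapter 3. Mathematical Framework and Convergence Theory

## 3.1 Statistical Framework

**Assumption (R) (Regularity).** The drift $b$ is smooth, and each of its derivatives of order at least one is bounded.

**Assumption (D) (Dissipativity).** There are a symmetric positive definite matrix $G$ and a constant $C_0$ such that $b(x)\cdot Gx\le C_0-|x|^2/C_0$.

All drifts below satisfy (R) and (D), as does every stable linear drift. Reversibility is not assumed. A family of drifts is *uniform* if $C_0$, $|b(0)|$, $\|G\|$, $\|G^{-1}\|$ and each derivative bound are bounded over the family. Constants $C$ and $\lambda>0$ are uniform over such families, and estimates are asserted for sufficiently small $\Delta$.

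Define the operators
$$A_0=\tfrac12\sum_i\partial_i^2+b\cdot\nabla,\qquad A_i=\partial_i+b_i\quad(1\le i\le d),\qquad A_w=A_{w_1}\cdots A_{w_k}.$$
Let $U(x)=\exp(\eta\,x\cdot Gx)$. For small $\eta>0$, Assumption (D) gives $A_0U^j\le C-U^j$ for $j=1,2$. Girsanov's theorem gives a minorisation of the transition kernel on every ball. Harris' theorem [6] therefore provides a unique invariant law $\pi$, with $\pi(U^2)\le C$ and
$$|\mathbb E_xf(X_t)-\pi(f)|\le Ce^{-\lambda t}U(x)\qquad\text{whenever }|f|\le U. \tag{3.1}$$
In particular,
$$|k(x,z)|\le U(x)U(z),\quad \iint k\,d\pi\,d\pi=0\quad\Longrightarrow\quad|\mathbb E\,k(X_0,X_t)|\le Ce^{-\lambda t}. \tag{3.2}$$
We have $\pi(A_0f)=0$ whenever $f$ and its derivatives grow polynomially. Hence
$$\pi(b)=0,\qquad \int b(x)\cdot x\,\pi(dx)=-d/2. \tag{3.3}$$

The law $\pi$ has a positive density, also written $\pi$. Let $r$ be the positive density of the difference of two independent draws from $\pi$, and let $\varphi_t$ be the density of $N(0,tI)$.

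Let $\gamma$ be Wiener measure on $\mathcal W=C_0([0,1];\mathbb R^d)$, with integral $\gamma[\cdot]$ and norms $\|\cdot\|_p$. Put $x_k=X_{k\Delta}$. Given the past and $x_{k-1}=x$, the block $Y_k$ has $\gamma$-density
$$e_x(y)=\exp\Big(\varepsilon\int_0^1b(x+\varepsilon y)\cdot dy-\frac{\varepsilon^2}2\int_0^1|b(x+\varepsilon y)|^2dt\Big).$$
We fix a positive, jointly measurable version. The law of one block is $\mu=\rho\,\gamma$, where $\rho=\int e_x\,\pi(dx)$. By stationarity, $y(1)$ is centred under $\mu$.

## 3.2 Supporting Lemmas

**Lemma 3.1 (The untruncated average).** *Almost surely, $\widehat S^{(\infty)}$ and the multiset $\{Y_1,\dots,Y_K\}$ determine each other.*

**Proof.** Signatures are characters of the shuffle algebra, and distinct characters are linearly independent. Their sum therefore determines them as a multiset. Each time-augmented signature contains the integrals $\int t^j\,dy$ for $j\ge0$, which determine $y$. The converse is immediate. $\square$

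**Lemma 3.2 (Expansion of the block density).** *For $1\le p<\infty$ and $m\ge0$,*
$$\|e_x^{\pm1}\|_p\le CU(x),\qquad \Big\|e_x-\sum_{\|w\|\le m}\varepsilon^{\|w\|}(A_w1)(x)\,I_w\Big\|_p\le C\varepsilon^{m+1}U(x).$$
*Put $c_w=\pi(A_w1)$ and $q_j=\sum_{\|w\|=j}c_wI_w$. Then $q_0=1$, $q_1=0$, $\|\rho^{\pm1}\|_p\le C$ and*
$$\Big\|\rho-\sum_{j\le m}\varepsilon^jq_j\Big\|_p\le C\varepsilon^{m+1}. \tag{3.4}$$

**Proof.** Let $\xi_t=x+\varepsilon y(t)$, $N_t=\varepsilon\int_0^tb(\xi)\cdot dy$ and $\mathcal E_t=\exp(N_t-\frac12\langle N\rangle_t)$, so that $e_x=\mathcal E_1$. We have $\langle N\rangle_1\le C\Delta(1+|x|^2+\sup|y|^2)$. For real $s$, Cauchy–Schwarz and the supermartingale $\exp(2sN-2s^2\langle N\rangle)$ give
$$\gamma[\mathcal E_t^s]\le\gamma\big[e^{(2s^2-s)\langle N\rangle_t}\big]^{1/2}\le Ce^{C\Delta|x|^2}. \tag{3.5}$$
By Itô's formula,
$$d\big(\mathcal E_tf(\xi_t)\big)=\mathcal E_t\sum_{i=0}^d\varepsilon^{\|i\|}(A_if)(\xi_t)\,dy^i(t).$$
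Start from $f=1$ and iterate until the weight exceeds $m$. The remainder is a finite sum of iterated integrals of $\varepsilon^{\|w\|}\mathcal E_t(A_w1)(\xi_t)$ with $\|w\|\in\{m+1,m+2\}$. Each $A_w1$ grows polynomially. By (3.5) and the Burkholder–Davis–Gundy inequality, the remainder has norm at most $C\varepsilon^{m+1}(1+|x|)^Ce^{C\Delta|x|^2}\le C\varepsilon^{m+1}U(x)$.

For the claims about $\rho$, integrate against $\pi$, using $\rho^{-1}\le\int e_x^{-1}\pi(dx)$ and $\pi(b)=0$. $\square$

**Lemma 3.3 (Block averages).** *For $h\in L^4(\gamma)$ and all $n$,*
$$\operatorname{Var}\sum_{k\le n}h(Y_k)\le Cn\|h\|_4^2.$$
*Put $\mathcal G(h)=K^{-1/2}\sum_{k\le K}(h(Y_k)-\mu(h))$. If $b$ is fixed and $h\in L^8(\gamma)$ is orthogonal to $1$ and to $y(1)$, then*
$$(Z,\mathcal G(h))\Rightarrow r\otimes N(0,\|h\|_2^2).$$

**Proof.** Let $f(x)=\gamma[h(e_x-\rho)]$. Then $h(Y_k)-\mu(h)=D_k+f(x_{k-1})$, where the $D_k$ are martingale differences with $\mathbb ED_k^2\le\mu(h^2)\le C\|h\|_4^2$. Also $\pi(f)=0$ and $|f|\le C\varepsilon\|h\|_2U$. By (3.2), the variance of $\sum_{k\le n}f(x_{k-1})$ is at most $Cn\varepsilon^2\|h\|_2^2/\Delta$. This proves the first claim.

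Under the orthogonality assumption, $|f|\le C\varepsilon^2U$, so $f$ contributes variance $O(\Delta)$ to $\mathcal G(h)$. The $D_k$ have bounded fourth moments and conditional variances $\|h\|_2^2+O(\varepsilon U(x_{k-1})^2)$. The martingale central limit theorem gives the limit of $\mathcal G(h)$.

By the first claim, deleting the blocks not contained in $[\sqrt L,L-\sqrt L]$ changes $\mathcal G(h)$ by $o_P(1)$. By (3.1), the triple consisting of $X_0$, the path on that interval, and $X_L$ is within $Ce^{-\lambda\sqrt L}$ of independence in total variation. Joint convergence follows. $\square$

**Lemma 3.4 (Local limit).** *Let $g$ be the density of $\varepsilon\sum_{k\le K}y_k(1)$ under $\mu^{\otimes K}$. Then $\sup_z|g(z)-\varphi_L(z)|=o(\varphi_L(0))$, uniformly over a uniform family.*

**Proof.** Let $\chi$ be the characteristic function of $y(1)$ under $\mu$. Since $y(1)$ is centred and $\|\rho-1\|_2\le C\Delta$,
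$$|\chi(\xi)-e^{-|\xi|^2/2}|\le C\Delta\min(1,|\xi|^2).$$
Thus $|\chi(\xi)|\le e^{-|\xi|^2/4}$ for $|\xi|\le1$, and $|\chi(\xi)|\le0.7$ otherwise. The density of $y(1)$ is $\gamma[\rho\mid y(1)=\cdot\,]\varphi_1$, so Plancherel's identity gives $\int|\chi|^2\le C$.

Hence $\chi(\xi/\sqrt K)^K\to e^{-|\xi|^2/2}$ in $L^1(d\xi)$. Indeed, dominated convergence applies on $|\xi|\le\sqrt K$, and the remaining integral is at most $CK^{d/2}\,0.7^{K-2}$. Fourier inversion finishes the proof. $\square$

**Lemma 3.5 (Shuffling on a bounded interval).** *Cut $y\in\mathcal W$ into $n$ increment paths of duration $1/n$. Let $\Pi_nF$ be the average of $F$ over their $n!$ concatenations. Then $\Pi_nF\to\gamma[F\mid y(1)]$ in $L^1(\gamma)$, uniformly for $F$ in a relatively compact subset of $L^1(\gamma)$.*

**Proof.** All the operators are contractions, so it suffices to treat a total set. Take $F=\exp(\int f\cdot dy-\frac12\int|f|^2)$ with $f$ continuous. As $\Pi_n$ is an orthogonal projection,
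$$\|\Pi_nF\|_2^2=\mathbb E_\sigma\exp\Big(\frac1n\sum_{i}f(i/n)\cdot f(\sigma(i)/n)+o(1)\Big),$$
where $\sigma$ is a uniform permutation and the $o(1)$ is uniform in $\sigma$. The normalised sum is bounded, has variance $O(1/n)$, and has mean tending to $|\int f|^2$. Therefore $\|\Pi_nF\|_2^2\to e^{|\int f|^2}=\|\gamma[F\mid y(1)]\|_2^2$. Since $\gamma[\Pi_nF\mid y(1)]=\gamma[F\mid y(1)]$, Pythagoras' theorem gives convergence in $L^2$. $\square$

On $\mathbb R^d\times\mathcal W^K$, with coordinates $(x_0,y_1,\dots,y_K)$, put
$$x_i=x_0+\varepsilon\sum_{j\le i}y_j(1),\qquad \omega_x=\frac{e_x}{\rho},\qquad a_i=\frac1{K-i+1}\sum_{j=i}^K\omega_{x_{i-1}}(y_j).$$

**Lemma 3.6 (Reordering).** *Let $\nu$ be a probability measure that is invariant under permutations of $y_1,\dots,y_K$. For each $i\le K$,*
$$\nu_i=\nu\cdot\prod_{l\le i}\frac{\omega_{x_{l-1}}(y_l)}{a_l}$$
*is a probability measure that agrees with $\nu$ on symmetric functions of the blocks.*

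The measure $\nu_i$ describes a rearrangement. At each step, the next block is drawn from the unused ones with probability proportional to $\omega_x$, where $x$ is the current position.

**Proof.** The measure $\nu_{i-1}$ and the functions $x_{i-1}$ and $a_i$ are invariant under permutations of $y_i,\dots,y_K$. For symmetric $\Phi\ge0$ and every $j\ge i$, it follows that
$$\nu_i(\Phi)=\nu_{i-1}\big(\Phi\,\omega_{x_{i-1}}(y_j)/a_i\big).$$
Averaging over $j$ gives $\nu_i(\Phi)=\nu_{i-1}(\Phi)$. $\square$

## 3.3 Convergence Theorem

Let $P_b$ be the law of $(Y_1,\dots,Y_K)$. A bar denotes the law of the blocks after a uniform random permutation. Define the exchangeable law
$$R_b=\frac{r(Z)}{g(Z)}\,\mu^{\otimes K},\qquad Z=\varepsilon\sum_{k}y_k(1).$$
To sample from $R_b$, draw $Z$ from $r$ and then draw $K$ independent blocks conditioned on total displacement $Z$. We use the convention $\|P-Q\|_{\rm TV}=\sup_E|P(E)-Q(E)|$.

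**Theorem 3.7 (Convergence in total variation).** *If $K\Delta\to\infty$ and $\Delta\log K\to0$, then*
$$\|\bar P_b-R_b\|_{\rm TV}\to0,$$
*uniformly over any uniform family of drifts. In particular, the laws of $\widehat S^{(\infty)}$ under $P_b$ and $R_b$ are at total variation distance $o(1)$.*

**Proof.** Fix $\tau\ge1$. Put $n=\lceil\tau/\Delta\rceil$, $T=n\Delta$ and $K'=K-n$. Constants do not depend on $\tau$, but the $o(1)$ terms may.

**Step 1: replacing the final stretch.** Define $P'$ on $\mathbb R^d\times\mathcal W^K$ as follows. Run the stationary diffusion for $K'$ blocks, draw $x_K$ independently from $\pi$, and join $x_{K'}$ to $x_K$ by a Brownian bridge of duration $T$.

Under the true law and given $x_{K'}=x$, the final stretch, rescaled to $[0,1]$, has density $F_x$. This is $e_x$ with $\Delta$ replaced by $T$. These densities form a relatively compact subset of $L^1(\gamma)$ as $x$ ranges over a ball, $T$ over $[\tau,\tau+1]$, and $b$ over a uniform family. To see this, pass to a subsequence along which $x$ and $T$ converge and $b$ converges locally uniformly. The exponents then converge in probability, the limiting density has mean one, and Scheffé's lemma applies.

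By Lemma 3.5 and tightness of $\pi$, shuffling the last $n$ blocks turns this stretch into a Brownian bridge to its true endpoint, up to $o(1)$ in total variation. By (3.1), replacing that endpoint by an independent draw from $\pi$ costs at most $Ce^{-\lambda\tau}$. Hence
$$\|\bar P_b-\bar P'\|_{\rm TV}\le Ce^{-\lambda\tau}+o(1). \tag{3.6}$$

**Step 2: an entropy bound.** Relative to $\pi\otimes\mu^{\otimes K}$, the density of $P'$ is
$$\prod_{i\le K'}\omega_{x_{i-1}}(y_i)\cdot\frac{\pi(x_K)}{\varphi_T(x_K-x_{K'})}\prod_{j>K'}\frac1{\rho(y_j)}.$$
Let $\nu$ have density $\pi(x_K)/g(x_K-x_0)$ relative to the same measure. It is a probability measure, it is invariant under permutations of the blocks, and its block marginal is $R_b$. By Lemma 3.6, shuffling $\nu_{K'}$ also produces $R_b$. Data processing and $\log u\le u-1$ give
$$\begin{aligned}
\mathrm{KL}(\bar P'\,\|\,R_b)\le\mathrm{KL}(P'\,\|\,\nu_{K'})\le{}&\mathbb E'\log\frac{\sup g}{\varphi_T(x_K-x_{K'})}\\
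&+\sum_{j>K'}\mathbb E'\big[\rho(y_j)^{-1}-1\big]+\sum_{i\le K'}\mathbb E'[a_i-1].
\end{aligned} \tag{3.7}$$

**Step 3: the endpoint term.** By Lemma 3.4 and $\mathbb E'|x_K-x_{K'}|^2\le C$, the first term of (3.7) is at most
$$-\frac d2\log\frac Kn+\frac C\tau+o(1). \tag{3.8}$$

**Step 4: the bridge term.** Let $j>K'$. Given $x_{K'}=z$ and $x_K=x'$, the block $y_j$ is a Brownian bridge to an endpoint with law $N(v,(1-1/n)I)$, where $v=\varepsilon(x'-z)/T$. Its $\chi^2$ divergence from $\gamma$ is at most
$$(1-n^{-2})^{-d/2}e^{|v|^2}-1\le C\frac{\varepsilon^2}{T^2}U(x')^2U(z)^2.$$
Let $\beta_z$ be its $\gamma$-density after integrating $x'$ against $\pi$. Once $\varepsilon T\le1$, the last bound and $\|\rho-1\|_2\le C\varepsilon^2$ give
$$\|\beta_z-\rho\|_2\le C\varepsilon U(z)/T. \tag{3.9}$$
Since $\gamma[(\rho^{-1}-1)\rho]=0$ and $\|\rho^{-1}-1\|_2\le C\Delta$, each of the $n$ summands in the second term of (3.7) is at most $C\Delta\varepsilon/T$. Their sum is at most $C\varepsilon$.

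**Step 5: the ordering term.** Fix $i\le K'$ and put $t_i=(K'-i+1)\Delta$. We use the two centring identities
$$\gamma[(\omega_x-1)\rho]=0,\qquad\int(\omega_x-1)\,\pi(dx)=0 .$$
For $i\le j\le K'$, conditioning on the past of block $j$ gives
$$\mathbb E'[\omega_{x_{i-1}}(y_j)-1]=\mathbb E\,k(x_{i-1},x_{j-1}),\qquad k(x,z)=\gamma[(\omega_x-1)(e_z-\rho)].$$
By Lemma 3.2, both $\omega_x-1$ and $e_x-\rho$ have the form
$$\varepsilon\,b(x)\cdot y(1)+\varepsilon^2Q_x+O_{L^2}(\varepsilon^3U(x)),$$
where $Q_x$ lies in the second Wiener chaos and $\|Q_x\|_2\le CU(x)$. Orthogonality of chaoses removes the terms of order $\varepsilon^3$ in $k$. Thus
$$k(x,z)=\Delta\,b(x)\cdot b(z)+O(\Delta^2U(x)U(z)).$$
In the same way, the mean displacement of a block started at $z$ is
$$\delta(z)=\varepsilon\gamma[y(1)e_z]=\Delta b(z)+O(\Delta^2U(z)).$$
The kernel $k(x,z)-b(x)\cdot\delta(z)$ is therefore $O(\Delta^2U(x)U(z))$, and it integrates to zero against $\pi(dz)$. By (3.2), its expectations sum over $j$ to $O(\Delta)$. The remaining terms telescope:
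$$\begin{aligned}
\sum_{j=i}^{K'}\mathbb E'[\omega_{x_{i-1}}(y_j)-1]&=\mathbb E\big[b(x_{i-1})\cdot(x_{K'}-x_{i-1})\big]+O(\Delta)\\
&=\frac d2+O(e^{-\lambda t_i})+O(\Delta).
\end{aligned}$$
The last equality uses (3.2) and (3.3).

For $j>K'$, the corresponding expectation is $\mathbb E\,k'(x_{i-1},x_{K'})$, where $k'(x,z)=\gamma[(\omega_x-1)(\beta_z-\rho)]$. By (3.9), $|k'|\le CU(x)U(z)/n$, and $k'$ integrates to zero against $\pi(dx)$. By (3.2), these $n$ terms contribute $O(e^{-\lambda t_i})$ in total.

Divide by $K-i+1$, which runs from $n+1$ to $K$, and sum over $i$. Since $n^{-1}\sum_ie^{-\lambda t_i}\le C/T$,
$$\sum_{i\le K'}\mathbb E'[a_i-1]\le\Big(\frac d2+C\Delta\Big)\log\frac Kn+\frac C\tau. \tag{3.10}$$

**Step 6: cancellation.** The terms $\frac d2\log(K/n)$ in (3.8) and (3.10) cancel, leaving
$$\mathrm{KL}(\bar P'\,\|\,R_b)\le C\Delta\log K+C/\tau+o(1).$$
By Pinsker's inequality and (3.6), $\limsup\|\bar P_b-R_b\|_{\rm TV}\le Ce^{-\lambda\tau}+C\tau^{-1/2}$. Let $\tau\to\infty$. $\square$

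**Remark 3.8 (The conditioning is necessary).** The displacement $Z$ is tight under $\bar P_b$ and has order $\sqrt L$ under $\mu^{\otimes K}$. Hence $\|\bar P_b-\mu^{\otimes K}\|_{\rm TV}\to1$.

# Chapter 4. Analytical Framework for Drift Invariants

## 4.1 The Invariants and Their Estimation

**Definition 4.1 (Order of a pair).** The *invariants* of $b$ are the numbers $c_w(b)=\pi(A_w1)$. The *order* of a pair of drifts is
$$m(b,\tilde b)=\inf\{\|w\|:c_w(b)\ne c_w(\tilde b)\}\in\{2,3,\dots,\infty\}.$$

Objects attached to $\tilde b$ carry a tilde. Call a word *reduced* if it neither begins nor ends with $0$. The empty word is reduced. Since $A_01=0$ and $\pi(A_0f)=0$, only reduced words can have $c_w\ne0$.

**Lemma 4.2 (Dual functionals).** *Let $w$ be reduced and of weight $m\ge1$. There is a linear combination $\ell_w$ of signature coordinates of level at most $m$ such that*
$$\gamma[\ell_wI_v]=\mathbf 1_{v=w}\qquad\text{for all reduced }v\text{ with }\|v\|\le m.$$
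*If $d\ge2$, one may instead use only spatial coordinates of level at most $3m-2$.*

**Proof.** For $v=i_10^{p_1}i_2\cdots0^{p_{k-1}}i_k$ with $i_1,\dots,i_k\neq0$,
$$I_v=\int_{t_1<\dots<t_k}\prod_{l<k}\frac{s_l^{p_l}}{p_l!}\,dy^{i_1}(t_1)\cdots dy^{i_k}(t_k),\qquad s_l=t_{l+1}-t_l .$$
Distinct reduced words give distinct monomial kernels, so these integrals are linearly independent. Let $\mathcal H_m$ be the span of those with weight at most $m$. The dual basis in $\mathcal H_m$ proves the first claim.

For the second claim, it suffices to show that no non-zero $h\in\mathcal H_m$ is orthogonal to all spatial coordinates of level at most $3m-2$. Their span then projects onto $\mathcal H_m$. Constant $h$ are detected by the empty word.

Otherwise, let $k\ge1$ be the highest chaos order in $h$. Its kernel $f(s)$ is a tensor-valued polynomial of degree at most $(m-k)/2$. Choose generic $u_1,\dots,u_k\in\mathbb R^d$, so that $u_l\cdot u_{l+1}\ne0$ and $f_u=\langle f,u_1\otimes\dots\otimes u_k\rangle\not\equiv0$. Rotate $u_l$ and $u_{l+1}$ by a right angle in a plane containing both. This gives $\alpha_l\perp u_l$ and $\alpha_l'\perp u_{l+1}$ with $\alpha_l\cdot\alpha_l'\ne0$. For integers $n_l\ge1$, set
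$$\Psi_n=u_1\otimes\alpha_1^{\otimes(2n_1-1)}\otimes\alpha'_1\otimes u_2\otimes\alpha_2^{\otimes(2n_2-1)}\otimes\alpha_2'\otimes\cdots\otimes u_k .$$

The spatial signature solves $dS=S\otimes dy+S\otimes\Gamma\,dt$, where $\Gamma=\frac12\sum_i\mathbf e_i\otimes\mathbf e_i$. Its chaos kernel of order $j$ is therefore
$$e^{t_1\Gamma}\,\mathbf e_{i_1}\,e^{(t_2-t_1)\Gamma}\cdots\mathbf e_{i_j}\,e^{(1-t_j)\Gamma}.$$
Contracting this kernel with $\Psi_n$ amounts to marking $j$ factors and taking inner products of the others in adjacent pairs. Each $u_l$ is orthogonal to its neighbours, so it must be marked. Hence $\langle\Psi_n,S\rangle$ has no chaos component of order below $k$. Its kernel of order $k$ is a non-zero multiple of $\prod_ls_l^{n_l}\,u_1\otimes\dots\otimes u_k$.

A linear combination of these functionals thus has kernel $f_u(s)\,s_1\cdots s_{k-1}\,u_1\otimes\dots\otimes u_k$ at order $k$. Its level is at most $k+2(k-1)+(m-k)\le3m-2$. Its inner product with $h$ is $\int_{t_1<\dots<t_k}f_u^2\,s_1\cdots s_{k-1}\,dt>0$. $\square$

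**Proposition 4.3 (Estimating an invariant).** *For $w$ reduced and of weight $m\ge1$, the statistic $\hat c_w=\varepsilon^{-m}K^{-1}\sum_k\ell_w(Y_k)$ is a linear function of the empirical expected signature, and*
$$\mathbb E|\hat c_w-c_w|^2\le C\Big(\Delta+\frac1{K\Delta^m}\Big).$$

**Proof.** By (3.4) and duality, $\mu(\ell_w)=\varepsilon^mc_w+O(\varepsilon^{m+1})$. Lemma 3.3 bounds the variance. $\square$

## 4.2 Sharp Thresholds

**Proposition 4.4 (Likelihood expansion).** *Let $\Delta\log K\to0$. Fix $b$, and let $\tilde b$ vary within a uniform family. Suppose that $\tilde r\to r_*$ in $L^1$, and that $\sqrt K(\tilde\rho-\rho)\to h$ in $L^p(\gamma)$ for every $p<\infty$. Then, under $R_b$,*
$$\frac{dR_{\tilde b}}{dR_b}=\frac{r_*(Z)}{r(Z)}\exp\Big(\mathcal G(h)-\tfrac12\|h\|_2^2\Big)+o_P(1), \tag{4.1}$$
*and $(Z,\mathcal G(h))\Rightarrow r\otimes N(0,\|h\|_2^2)$.*

**Proof.** Both block laws are probability measures that centre $y(1)$, so $h$ is orthogonal to $1$ and $y(1)$. With $u=\tilde\rho/\rho-1$,
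$$\frac{dR_{\tilde b}}{dR_b}=\frac{\tilde r(Z)}{r(Z)}\,\frac{g(Z)}{\tilde g(Z)}\prod_{k\le K}(1+u(Y_k)).$$
Under $R_b$, the variable $Z$ has density $r$. The first factor is therefore $r_*(Z)/r(Z)+o_P(1)$, and the second tends to one by Lemma 3.4.

We have $\mu(u)=0$ and $\sqrt Ku\to h$ in every $L^p$. Under $P_b$, the variance bound of Lemma 3.3, applied to $\sqrt Ku-h$ and to $u^2$, gives
$$\sum_ku(Y_k)=\mathcal G(h)+o_P(1),\qquad\sum_ku(Y_k)^2=\|h\|_2^2+o_P(1).$$
Also $\mathbb E\sum_k|u(Y_k)|^3=O(K^{-1/2})$. Expanding the logarithm of the product gives the exponent in (4.1), and Lemma 3.3 gives the joint limit. These statements concern symmetric statistics, so Theorem 3.7 transfers them from $P_b$ to $R_b$. $\square$

Write $\mathsf D_M(b,\tilde b)$ for the total variation distance between the laws of $\widehat S^{(M)}$ under the two drifts. The smallest sum of the two error probabilities of a test based on $\widehat S^{(M)}$ is $1-\mathsf D_M$.

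**Theorem 4.5 (Sharp threshold).** *Let $m=m(b,\tilde b)<\infty$ and $K\Delta^m\to\kappa\in[0,\infty]$. For every $M$ with $m\le M\le\infty$,*
$$\mathsf D_M(b,\tilde b)\longrightarrow\Big\|\,r\otimes N(0,1)-\tilde r\otimes N\big(\sqrt\kappa\,\|\tilde q_m-q_m\|_2,\,1\big)\Big\|_{\rm TV},$$
*where the right side is read as $1$ if $\kappa=\infty$.*

*Consequently, $b$ and $\tilde b$ can be separated consistently from $\widehat S^{(\infty)}$ if and only if $K\Delta^m\to\infty$. For $d\ge2$, the spatial part of $\widehat S^{(3m-2)}$ then suffices.*

**Proof.** If $\kappa=\infty$, Proposition 4.3 consistently estimates an invariant on which the drifts differ. Either version of $\ell_w$ may be used.

Let $\kappa<\infty$. Then $\Delta\log K\to0$. By (3.4), Proposition 4.4 applies with $h=\sqrt\kappa(\tilde q_m-q_m)$. Under $R_b$ the law of $Z$ is fixed, so the joint convergence extends to measurable functions of $Z$. Thus $\Lambda=dR_{\tilde b}/dR_b$ converges in law to the likelihood ratio $\Lambda_\infty$ of the two displayed product measures. All these ratios have mean one, so $\Lambda$ is uniformly integrable.

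Let $E$ be the event that the main term of (4.1) is at most one. Both
$$\|R_b-R_{\tilde b}\|_{\rm TV}=R_b[(1-\Lambda)_+]\qquad\text{and}\qquad R_b(E)-R_{\tilde b}(E)=R_b[(1-\Lambda)\mathbf 1_E]$$
converge to $\mathbb E(1-\Lambda_\infty)_+$, which is the stated limit. By Theorem 3.7, the first quantity bounds $\mathsf D_\infty$ from above up to $o(1)$. The event $E$ is determined by $\widehat S^{(m)}$, so the second bounds $\mathsf D_m$ from below up to $o(1)$.

For finite $\kappa$, the two limit laws are equivalent and their distance is less than one. Passing to subsequences gives the necessity of $K\Delta^m\to\infty$. $\square$

**Corollary 4.6 (Below the first threshold).** *If $K\Delta^2\to0$, then for all drifts $b,\tilde b$ and all $1\le M\le\infty$,*
$$\mathsf D_M(b,\tilde b)\to\|r-\tilde r\|_{\rm TV}<1.$$

**Proof.** Repeat the preceding proof with $h=0$. The event $E$ now depends only on $Z$. $\square$

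In this regime, the whole empirical expected signature is asymptotically no more informative than the single increment $X_L-X_0$. The scheme of [13, Theorem 3.8] has $\Delta\asymp N^{-1}$ and $K\asymp N^{1+2/p}$ with $p>2$, so it lies in this regime.

## 4.3 Identifiability

Put $V=\frac12(\operatorname{div}b+|b|^2)$ and $F_{ij}=\partial_ib_j-\partial_jb_i$. Identifying functions with multiplication operators, we have the classical relations
$$V=\tfrac12\sum_{i\ge1}A_i^2-A_0,\qquad F_{ij}=[A_i,A_j],\qquad[A_i,f]=\partial_if\qquad(i,j\ge1). \tag{4.2}$$

**Theorem 4.7 (Completeness).** *Let $b$ and $\tilde b$ be real-analytic. Then $m(b,\tilde b)=\infty$ if and only if $\tilde b=b(\cdot+x)$ for some $x\in\mathbb R^d$.*

**Proof.** Translation does not change the invariants. Conversely, suppose that all invariants agree.

**Step 1: equal jets.** Let $\mathcal J(x)$ be the sequence of all partial derivatives of $V$ and $F$ at $x$, including those of order zero. By (4.2), multiplication by any monomial in $\mathcal J$ is a linear combination of the operators $A_w$, with coefficients independent of $b$. Apply this identity to $1$ and integrate against $\pi$. It follows that $\mathcal J(X_0)$ and $\tilde{\mathcal J}(\tilde X_0)$ have the same joint moments.

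Each coordinate is $O(1+|x|^2)$ and so has an exponential moment. The two random sequences therefore have the same law. The ranges of $\mathcal J$ and $\tilde{\mathcal J}$ are $\sigma$-compact sets of full measure for this law, so they intersect. After a translation, $\mathcal J(0)=\tilde{\mathcal J}(0)$. Analyticity gives $V=\tilde V$ and $F=\tilde F$.

**Step 2: equal drifts.** Since $F=\tilde F$, we have $\tilde b=b+\nabla\phi$ for some smooth $\phi$. Direct computation gives
$$0=\tilde V-V=e^{-\phi}A_0e^{\phi}.$$
Hence $e^{\phi(X_t)}$ is a positive local martingale and converges almost surely. The ergodic process $X$ visits every ball at arbitrarily large times, so $\phi$ is constant. $\square$

Let $\mathcal A$ be the class of drifts that satisfy (D), have a centred invariant law, and extend holomorphically with bounded Jacobian to some strip $\{|\operatorname{Im}z|<s\}$. Cauchy's estimates give (R). Centring removes the translation, so Theorem 4.7 shows that the invariants separate the points of $\mathcal A$.

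On a uniform family, each $c_w$ is continuous for locally uniform convergence, and so is the stationary mean. Indeed, all derivatives of the drifts then converge locally uniformly. The invariant laws converge weakly by tightness and uniqueness, and $\pi(U^2)\le C$ supplies uniform integrability.

**Proposition 4.8 (Arbitrarily high orders occur).** *For every $m$ there are $b,\tilde b\in\mathcal A$ with $m<m(b,\tilde b)<\infty$.*

**Proof.** For $v$ in the unit sphere of $\mathbb R^n$, let
$$b_v(x)=-x+\sum_{j\le n}v_j\sin(jx^1)\,\mathbf e_1.$$
These drifts form a uniform family. They are odd, so their invariant laws are centred and they belong to $\mathcal A$. Take $n$ larger than the number of words of weight at most $m$. By the Borsuk–Ulam theorem, some $b_v$ and $b_{-v}$ share all invariants of weight at most $m$. These two drifts are distinct, so their order is finite. $\square$

**Remark 4.9 (Mirror images).** Let $d=1$ and $\tilde b(x)=-b(-x)$, so that $c_w(\tilde b)=(-1)^{\|w\|}c_w(b)$. Since $\pi'=2b\pi$, the operator $A_1$ is skew-symmetric in $L^2(\pi)$, and $c_1=c_{111}=0$. By (4.2), $c_{1011}=\pi([A_1,A_0]\,2V)=-2\pi(VV')$. Whenever this number is non-zero, $X$ can be distinguished consistently from $-X$ if and only if $K\Delta^5\to\infty$.

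# Chapter 5. Signature-Based Calibration

## 5.1 Nonparametric Calibration

**Theorem 5.1 (Criterion for consistency).** *There is an estimator based on $\widehat S^{(\infty)}$ that converges to $b$, locally uniformly in probability, for every $b\in\mathcal A$ if and only if $K\Delta^m\to\infty$ for every $m$.*

**Proof.** *Necessity.* Suppose that $K\Delta^m$ is bounded along a subsequence. Theorem 4.5 applies with $\kappa=0$ to the pair from Proposition 4.8. That pair cannot be separated consistently, which rules out a consistent estimator.

*Sufficiency.* Let $\mathcal A_n\subset\mathcal A$ consist of the drifts for which the strip has $s=1/n$ and the Jacobian bound, $|b(0)|$, $C_0$, $\|G\|$ and $\|G^{-1}\|$ can be taken at most $n$. These sets increase to $\mathcal A$. Each is uniform, and each is compact by Montel's theorem.

Let $c(b)$ be the family of invariants indexed by non-empty reduced words, and let $\mathrm{dist}$ metrise the product topology. Proposition 4.3 and a diagonal argument give a deterministic tolerance $\varsigma\to0$ such that, for every $n$,
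$$\sup_{b\in\mathcal A_n}P_b\big(\mathrm{dist}(\hat c,c(b))\ge\varsigma\big)\to0.$$
Let $\hat n$ be the least $n$ for which some $b'\in\mathcal A_n$ has $\mathrm{dist}(\hat c,c(b'))<\varsigma$. Let $\hat b$ be the first such $b'$ in a fixed dense sequence of $\mathcal A_{\hat n}$. If no such $n$ exists, choose a fixed drift.

Let $n_0$ be the least index with $b\in\mathcal A_{n_0}$. By injectivity, $c(b)$ has positive distance from the compact sets $c(\mathcal A_n)$ with $n<n_0$. With probability tending to one, therefore, $\hat n=n_0$ and $\mathrm{dist}(c(\hat b),c(b))<2\varsigma$. The map $c$ is continuous and injective on the compact set $\mathcal A_{n_0}$, so its inverse is continuous. Hence $\hat b\to b$. $\square$

## 5.2 The Ornstein–Uhlenbeck Model

Let $b(x)=-\theta x$, where $\theta$ is stable, meaning that all its eigenvalues have positive real part. A long-run mean is a translation and does not affect the blocks. Let $\Sigma$ solve $\theta\Sigma+\Sigma\theta^\top=I$, and put $H(\theta)=\theta^2\Sigma$.

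**Lemma 5.2 (Global inversion at weight two).** *We have $c_{ij}=-H_{ji}$ and*
$$\theta=H+(HH^\top)^{1/2}.$$
*In particular, $H$ is injective and its derivative $DH(\theta)$ is invertible.*

**Proof.** Put $J=\theta\Sigma$. Then $J^\top=I-J$ commutes with $J$, and $H=\theta J$. The matrix
$$\theta-H=\theta J^\top=\theta\Sigma\theta^\top=J\theta^\top$$
is positive definite. Its square is $\theta J^\top J\theta^\top=\theta JJ^\top\theta^\top=HH^\top$, which proves the formula. As $H$ is an invertible matrix, the formula gives a smooth left inverse. Finally,
$$c_{ij}=\pi(\partial_ib_j+b_ib_j)=-\theta_{ji}+(\theta\Sigma\theta^\top)_{ij}=-H_{ji}.\qquad\square$$

Let $\widehat S_2$ be the $d\times d$ matrix of spatial level-two coordinates, and put
$$\widehat H=-2\Delta^{-2}\big(\widehat S_2-\tfrac\Delta2I\big)^\top .$$
Since $\mathbb E[X_0X_t^\top]=\Sigma e^{-t\theta^\top}$, we have $\mathbb E\widehat S_2-\frac\Delta2I=-\int_0^\Delta\Sigma(I-e^{-t\theta^\top})\theta^\top dt$. Hence
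$$\mathbb E\widehat H=H_\Delta(\theta):=2\Delta^{-2}\big(e^{-\Delta\theta}-I+\Delta\theta\big)\Sigma .$$
Let $\Theta$ be a compact set of stable matrices with $\theta$ in its interior. Let $\hat\theta$ be a measurable minimiser of $\|\widehat H-H_\Delta(\cdot)\|_{\rm HS}$ over $\Theta$.

**Theorem 5.3 (Optimal OU calibration).**

*(a) An estimator based on $\widehat S^{(\infty)}$ that is consistent for every stable $\theta$ exists if and only if $K\Delta^2\to\infty$. In that case $\widehat H+(\widehat H\widehat H^\top)^{1/2}$ is consistent.*

*(b) If $K\Delta^2\to\infty$, then*
$$\Delta\sqrt K(\hat\theta-\theta)\Rightarrow\zeta:=\sqrt2\,DH(\theta)^{-1}\Xi,$$
*where $\Xi$ is a matrix of independent standard Gaussian variables.*

*(c) Suppose also that $\Delta\log K\to0$, and put $\theta_u=\theta+u/(\Delta\sqrt K)$. Let $\psi\ge0$ be a bounded loss with closed, convex, symmetric sublevel sets. Every estimator $\check\theta$ based on $\widehat S^{(\infty)}$ satisfies*
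$$\lim_{B\to\infty}\liminf\sup_{\|u\|\le B}\mathbb E_{\theta_u}\psi\big(\Delta\sqrt K(\check\theta-\theta_u)\big)\ge\mathbb E\psi(\zeta).$$

**Proof.** *Upper bounds.* By the Itô–Stratonovich conversion,
$$\Delta\sqrt K(\widehat H-H_\Delta)_{ji}=-2\,\mathcal G(I_{ij}).$$
The $I_{ij}$ are orthogonal and have squared norm $1/2$. Lemma 3.3 and the Cramér–Wold device give $\Delta\sqrt K(\widehat H-H_\Delta)\Rightarrow\sqrt2\,\Xi$. Also $H_\Delta\to H$ with its derivatives, uniformly on compact sets.

Lemma 5.2 now gives consistency of both estimators when $K\Delta^2\to\infty$. With probability tending to one, the inverse function theorem gives $H_\Delta(\hat\theta)=\widehat H$, and linearisation proves (b).

*Lower bounds.* Distinct stable matrices have order two by Lemma 5.2, so Theorem 4.5 completes (a).

For (c), write $\rho=\int e_{\Sigma^{1/2}v}\,\varphi_1(v)\,dv$. Differentiation in $(\varepsilon,\theta)$ multiplies the integrand by polynomials in $v$ and in finitely many Wiener functionals that have all moments. By (3.5), the map $(\varepsilon,\theta)\mapsto\rho\in L^p(\gamma)$ is smooth near $(0,\theta)$ for each $p$. Taylor's formula gives
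$$\rho=1+\varepsilon^2q_2(\theta)+\varepsilon^3\mathcal R(\varepsilon,\theta),$$
with $\mathcal R$ Lipschitz. Hence
$$\sqrt K(\rho_{\theta_u}-\rho_\theta)\to h_u=-\sum_{i,j}(DH(\theta)u)_{ji}I_{ij},\qquad\|h_u\|_2^2=\tfrac12\|DH(\theta)u\|_{\rm HS}^2 .$$
Proposition 4.4, with $r_*=r$, shows that the experiments $(R_{\theta_u})_u$ are locally asymptotically normal with information $\mathcal I=\frac12DH^*DH$. For such experiments, the local asymptotic minimax theorem [15, Theorem 3.11.5] bounds the risk below by the mean of $\psi$ under $N(0,\mathcal I^{-1})$. This is the law of $\zeta$. Since $\psi$ is bounded, the uniformity in Theorem 3.7 transfers the bound to the true laws. $\square$

**Remark 5.4 (Comparison with MLE).** For $d=1$ we have $H=\theta/2$, so the optimal asymptotic variance is $8/(K\Delta^2)$. The continuous-record MLE has asymptotic variance $2\theta/(K\Delta)$. The best relative efficiency of signature averaging is therefore asymptotic to $\theta\Delta/4$, which is smallest under slow mean reversion.

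This does not contradict the finite-sample gains reported in [13]. The algorithm there starts from a likelihood-based estimate and selects its output using the true parameter, so it is not a function of the empirical expected signature alone.

## 5.3 State-Dependent Volatility

The preceding losses depend on the noise being additive.

**Proposition 5.5 (Exact reconstruction).** *Let $X$ be a continuous semimartingale with $d\langle X\rangle_t=a(X_t)\,dt$, where $a$ is real-analytic and non-constant on $\mathbb R^d$. Suppose that $X_t$ has a conditional density given $X_s$ whenever $s<t$. Then, for every $K$ and $\Delta$, the statistic $\widehat S^{(\infty)}$ almost surely determines $(X_t-X_0)_{0\le t\le L}$.*

**Proof.** The argument of Lemma 3.1 recovers the unordered blocks. The quadratic variation of a block determines the value of $a(X)$ at both of its ends. The level sets of $a$ are Lebesgue-null, so the labels $a(X_{k\Delta})$, $0\le k\le K$, are almost surely distinct. The first block is the one whose initial label is not a terminal label. Matching labels then orders the remaining blocks. $\square$

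# Chapter 6. Conclusion

Under additive noise, the empirical expected signature of one path carries one draw of the total displacement and a graded family of drift invariants. An invariant of weight $m$ costs order $\Delta^{-m}$ blocks. A finite signature level attains this cost, and no higher level reduces it.

The lower bounds use only symmetry in the blocks. They therefore also cover interpolated blocks, log-signatures, signature kernel embeddings and learned features averaged over the same blocks. They remain valid when the volatility is unknown.

The results have the following limitations:

- The upper bounds assume a known volatility and exact block signatures.
- Theorem 3.7 gives no rate, and we do not know whether $\Delta\log K\to0$ can be weakened to $\Delta\to0$. Among the consistency and efficiency theorems, only Theorem 5.3(c) needs this as an extra hypothesis.
- The spatial level $3m-2$ is not claimed to be minimal.
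- Proposition 5.5 uses all levels exactly and asserts no stability.
- Overlapping blocks and features that retain the starting point are not covered.

In the OU model, the information in a record of length $L$ is proportional to $L\Delta$ for short blocks. Lengthening the blocks increases it, whereas raising the truncation level beyond two gives no first-order gain.
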